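```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bv}{\mathbf{v}}

\title{The Optimal Number of Communication Rounds for Non-Convex\\
Federated Edge Learning with Small Local Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated meta-learning algorithms find an $\epsilon$-stationary point of a
non-convex objective in $\cO(1/\epsilon^2)$ communication rounds. We determine
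how far this can be reduced by local computation, local data, task similarity
and wider participation. Suppose that each edge node has $D$ samples and that
$S$ nodes report per round. Let $(\sigma^g,\sigma^h)$ bound the gradient and
Hessian noise of a sample, let $(\psi^g,\psi^h)$ bound the corresponding
differences between tasks, and let $\Delta$ be the initial gap. For small
$\epsilon$ and polynomially large dimension, the minimax number of rounds is,
up to universal constants,
\[
1+\frac{\Delta}{\epsilon^2}\Big(\psi^h+\frac{\sigma^h}{\sqrt D}\Big)
+\frac{\Delta}{S\epsilon^3}\Big(\psi^g\psi^h+\frac{\sigma^g\sigma^h}{D}\Big)
+\frac{1}{S\epsilon^2}\Big((\psi^g)^2+\frac{(\sigma^g)^2}{D}\Big).
\]
The lower bound holds for every randomized protocol. Nodes know their loss
functions completely, compute without limit, and send arbitrary messages whose
length may be exponential in the dimension. No linear-span, zero-respecting or
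oracle assumption is made, and the case of i.i.d.\ data is included. The upper
bound is attained by a first-order algorithm in which each node reports once.
\end{abstract}

\section{Introduction}

An edge device usually has too few samples to train a model alone. Federated
learning \cite{mcmahan} and federated meta-learning \cite{fallah,yue} therefore
let many devices train a common model, or a common initialization \cite{finn},
through a platform. Every exchange with the platform adds latency, so the number
of communication rounds largely decides whether learning at the edge is fast.

Yue et al.\ \cite{yue} gave an inexact-ADMM algorithm for regularized federated
meta-learning that reaches an $\epsilon$-stationary point in
$\cO(1/\epsilon^2)$ rounds. In their experiments, with tens of samples per node,
it converged faster than gradient-based methods, and they asked for a better
understanding of this. Behind their question is a more basic one.
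\emph{If each node has only a few samples but may do anything with them, how many
rounds are necessary?}

The known lower bounds leave this open, because they restrict the nodes. A node
is typically confined to the span of the gradients it has seen, or to a limited
number of oracle calls. A real node owns its dataset and can inspect its loss
everywhere. In the usual hard instances, it could simply send a description of
that loss to the platform. Arjevani and Shamir \cite{as} raised the problem of
proving multi-round lower bounds without structural assumptions. They also noted
that their constructions do not cover randomly partitioned data.

We settle both points for non-convex losses. Our hard objective follows a secret
path through a code. Each sample describes the path noisily, together with
exponentially many decoys of mean zero. A node cannot tell which entries of its
data matter until the platform has located the previous vertex of the path.

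The contributions are as follows.
\begin{itemize}
\item We prove a lower bound on the number of rounds for arbitrary protocols
(Theorem~\ref{thm:lower}). In particular, with i.i.d.\ data,
$\Omega(\Delta\sigma^h/(\sqrt D\epsilon^2))$ rounds are necessary even if
exponentially many nodes report in each round.
\item We give an algorithm, DyadicFed, that matches the lower bound in all
parameters, with no logarithmic loss (Theorem~\ref{thm:upper}). Its number of
rounds does not depend on the smoothness of the objective. Sample noise and task
dissimilarity contribute separately, with no mixed terms.
\item We transfer the result to the one-step meta-learning objective with
identical tasks, and the lower bound to the empirical objective under full
participation (Corollaries~\ref{cor:meta} and~\ref{cor:emp}).
\end{itemize}

\section{Related Work}

Three lines of work are closest to this paper.

\textbf{Non-Convex Federated Optimization.} Local steps combined with variance
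reduction exploit Hessian similarity in \cite{mime,murata,patel}. The closest
work is that of Patel et al.\ \cite{patel}, who study full and partial
participation with a stochastic oracle. Their upper bound already contains terms
of the three kinds in our formula, under a weaker, mean-square smoothness
assumption. It has the smoothness constant in place of $\sigma^h$, and further
terms that mix sample noise with task dissimilarity. Their lower bounds concern
zero-respecting algorithms and do not match in all regimes. Our algorithm
combines known devices: the gradient-corrected local model of DANE \cite{dane},
recursive gradient estimates \cite{sarah,spider}, their arrangement on a binary
tree \cite{asi,arora}, and multilevel allocation of samples \cite{giles}.

\textbf{Lower Bounds for Optimization.} Chain constructions give the optimal
oracle complexity of finding stationary points \cite{carmon,acdfsw}. We use the
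scaling argument of \cite{acdfsw}. Distributed lower bounds in
\cite{as,fedpd,woodworth}, and more recently in \cite{dvinskikh,yarmoshik},
restrict local computation when they bound the number of rounds. Access to whole
sample functions is the global oracle of Foster et al.\ \cite{foster}.
Unconditional bounds are known for a single round \cite{as} and for the total
number of bits in convex problems \cite{tl,ak,ghadiri}.

\textbf{Communication Complexity.} Our argument combines pointer chasing
\cite{nw} with the difficulty of locating one biased coordinate under a
communication constraint \cite{shamir,braverman}. Hiding a path in a potential
function is a standard approach to hardness of local search \cite{hy,bdn}. Here
the potential must also be the mean of random functions with small gradient and
Hessian noise at every point, and all nodes receive samples of the same path.

\section{Federated Edge Learning with Arbitrary Protocols}

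\subsection{Problem Formulation}

Let $l(\theta,z)$ be the loss of a model $\theta\in\R^n$ on a sample $z$. A task
is a distribution $P$ of samples, with expected loss
$L_P(\theta)=\E_{z\sim P}\,l(\theta,z)$. Tasks follow an unknown distribution
$Q$, and the objective is
\[
F(\theta)=\E_{P\sim Q}\,L_P(\theta).
\]
Each edge node $i=1,2,\dots$ independently draws a task $P_i\sim Q$ and a dataset
$\cD_i$ of $D$ independent samples from $P_i$. We write $L(\theta,\cD)$ for the
average loss on a dataset $\cD$. A point $\theta$ is an \emph{$\epsilon$-FOSP}
(first-order stationary point) of $F$ if $\|\nabla F(\theta)\|\le\epsilon$.

\begin{definition}[Protocol]
An $(R,S,B)$-protocol has $R$ rounds. In each round the platform selects at most
$S$ nodes, based on all earlier messages. The selected nodes simultaneously send
$B$ bits each. A message is an arbitrary function of the sender's dataset and of
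all earlier messages. At the end the platform outputs a model. Nodes may be
selected repeatedly, all parties may use public and private randomness, and the
protocol may depend on $l$ and on all parameters.
\end{definition}

We describe an instance by the following assumptions. They are uniform versions
of the noise and similarity conditions in \cite{yue}.

\begin{assumption}[Gap and Smoothness]\label{a:gap}
We have $F(0)-\inf F\le\Delta$, and each $\nabla l(\cdot,z)$ is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}[Sample Noise]\label{a:noise}
Almost surely over $P\sim Q$ and $z\sim P$, the map
$\nabla l(\cdot,z)-\nabla L_P$ is bounded in norm by $\sigma^g$ and is
$\sigma^h$-Lipschitz.
\end{assumption}

\begin{assumption}[Task Similarity]\label{a:sim}
Almost surely over $P\sim Q$, the map $\nabla L_P-\nabla F$ is bounded in norm by
$\psi^g$ and is $\psi^h$-Lipschitz.
\end{assumption}

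The case $\psi^g=\psi^h=0$ is that of i.i.d.\ data. Our results are stated in
terms of
\begin{equation}\label{eq:R}
\cR=1+\frac{\Delta}{\epsilon^2}\Big(\psi^h+\frac{\sigma^h}{\sqrt D}\Big)
+\frac{\Delta}{S\epsilon^3}\Big(\psi^g\psi^h+\frac{\sigma^g\sigma^h}{D}\Big)
+\frac{1}{S\epsilon^2}\Big((\psi^g)^2+\frac{(\sigma^g)^2}{D}\Big).
\end{equation}
Throughout, $c$ and $C$ denote small and large positive universal constants.

\subsection{A Round-Optimal Algorithm}\label{sec:alg}

We may assume $\psi^h\ge\epsilon^3/(\Delta(\epsilon+\psi^g))$, since raising
$\psi^h$ to this value adds at most $2$ to $\cR$. Set
\[
\kappa=\frac1{200},\quad
r=\frac{\kappa\epsilon}{\psi^h+\sigma^h/\sqrt D},\quad
p=\lfloor\sqrt D\rfloor,\quad
J=\Big\lceil\frac{\Delta}{\kappa\epsilon r}\Big\rceil,\quad
K=\Big\lceil\frac{2\mu r}{p\epsilon}\Big\rceil .
\]
The platform keeps models $\theta^j$ and gradient estimates $g^j$. Every request
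goes to nodes that have not been used before.

\begin{itemize}
\item \textbf{Local update of $\theta$.} One node receives $(\theta^j,g^j)$. It
forms disjoint batches $\mathcal B_1,\dots,\mathcal B_p$ of $p$ samples, fixes
$z^\circ\in\mathcal B_1$, and sets $y_1=\theta^j$ and $h_1=g^j$. It then runs $p$
\emph{segments}. Segment $s$ uses the field
\[
m_s(y)=h_s+\nabla l(y,z^\circ)-\nabla l(y_s,z^\circ).
\]
Starting at $y_s$, it takes up to $K$ steps of length $r/(pK)$ in the direction
$-m_s(y)$, and stops as soon as $\|m_s(y)\|\le\epsilon/2$. The endpoint is
$y_{s+1}$. If $s<p$, the node sets
\[
h_{s+1}=h_s+\nabla L(y_{s+1},\mathcal B_{s+1})-\nabla L(y_s,\mathcal B_{s+1}).
\]
It returns $\theta^{j+1}=y_{p+1}$.

\item \textbf{Global update of $g$.} For $e=0,1,\dots$ define
\begin{gather*}
V_e=\min\{2^{e+1}r\psi^h,\,2\psi^g\}^2
+\frac1D\min\{2^{e+1}r\sigma^h,\,2\sigma^g\}^2,\qquad
W=\sum_{e\ge0}\sqrt{V_e/2^e},\\
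N_e=1+\Big\lfloor\frac{4W\sqrt{2^eV_e}}{(\kappa\epsilon)^2}\Big\rfloor,\qquad
N_*=1+\Big\lfloor\frac{4\big((\psi^g)^2+(\sigma^g)^2/D\big)}{(\kappa\epsilon)^2}\Big\rfloor .
\end{gather*}
The estimate $g^0$ is the average of $\nabla L(0,\cD_i)$ over $N_*$ nodes. For
$j\ge1$, let $2^e$ be the largest power of two dividing $j$. The platform uses
$N_e$ nodes to compute
\begin{equation}\label{eq:g}
g^j=g^{j-2^e}+\frac1{N_e}\sum_i
\big(\nabla L(\theta^j,\cD_i)-\nabla L(\theta^{j-2^e},\cD_i)\big).
\end{equation}
\end{itemize}

\begin{algorithm}[t]
\caption{DyadicFed}\label{alg}
Platform sets $\theta^0=0$ and picks one of the $Jp$ segments uniformly at random\;
\For{$j=0$ \KwTo $J-1$}{
Platform computes $g^j$, collecting at most $S$ messages per round\;
One new node performs the local update and returns $\theta^{j+1}$\;
If that node ran the picked segment, it also returns the segment's endpoint $\hat\theta$\;
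}
Platform outputs $\hat\theta$\;
\end{algorithm}

\section{Performance Analysis}

We first bound the number of rounds of Algorithm~\ref{alg}. We then show that no
protocol does better, and finally turn to the meta-learning and empirical
objectives.

\subsection{Convergence Analysis}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions~\ref{a:gap}--\ref{a:sim}, for all $n,D,S\ge1$ and $\epsilon>0$,
Algorithm~\ref{alg} uses at most $C\cR$ rounds and outputs an $\epsilon$-FOSP of
$F$ with probability at least $3/4$. Messages of $\tilde\cO(n)$ bits suffice,
where $\tilde\cO$ hides a logarithm of $n$ and of the parameters.
\end{theorem}
\begin{proof}
Every segment either decreases the local model or ends near a stationary point.
The sizes $N_e$ keep the gradient error at $\cO(\epsilon)$, and their total cost
is a sum of geometric series. Appendix~\ref{app:upper} gives the details.
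\end{proof}

The smoothness $\mu$ affects the number of local steps but not the number of
rounds. Adding a known smooth regularizer to $l$, such as the Bregman divergence
to a prior model in \cite{yue}, leaves the four noise parameters unchanged. It
therefore affects $\cR$ only through $\Delta$.

\subsection{A Matching Lower Bound for All Protocols}

The lower bound needs the target accuracy to be small.

\begin{assumption}[Target Accuracy]\label{a:eps}
We have $\sigma^h,\psi^h\le\mu$ and $\epsilon^2\le c\Delta\mu$. Each of the two
triples $(G,H,D')=(\sigma^g,\sigma^h,D)$ and $(G,H,D')=(\psi^g,\psi^h,1)$ either
has $G=H=0$ or satisfies
\[
\epsilon\sqrt{D'}\le cG\qquad\text{and}\qquad \epsilon^4\Delta H\le cG^6 .
\]
\end{assumption}

The substantial condition is $\epsilon\sqrt{D'}\le cG$. It says that one node
cannot estimate even a single gradient of $F$ to accuracy $\epsilon$. For fixed
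positive parameters, all conditions on $\epsilon$ hold once it is small enough.

We now describe the hard instance. Fix integers $T\ge2$ and $k\ge1$, and a
multiple $m$ of $k$.

\textbf{The samples.} Choose a code $V\subset\{\pm m^{-1/2}\}^m$ with pairwise
Euclidean distances at least $1$ and $|V|\ge e^{m/8}$. A greedy choice works,
because a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of
the cube. Split the $m$ coordinates into $k$ equal blocks. A \emph{hint} for
$v\in\{\pm m^{-1/2}\}^m$ is a vector equal to $kv$ on a uniformly random block
and zero elsewhere. It has mean $v$ and norm $\sqrt k$. Let $\cG$ be the set of
all $k2^{m/k}$ possible hints. A sample is a table
\[
z=(\xi_{t,v},\,g^-_{t,v},\,g^+_{t,v})_{0\le t\le T,\ v\in V}
\quad\text{with entries in }\{\pm1\}\times\cG\times\cG .
\]
The entries with first index $t$ form \emph{layer} $t$. Fix a public codeword
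$v_{-1}=v_0$. For a secret path $\bv=(v_1,\dots,v_{T+1})\in V^{T+1}$, let $P_\bv$
be the following product distribution on tables.
\begin{itemize}
\item The entry $(t,v_t)$ is \emph{planted}: $\xi=1$, and $g^\pm$ are independent
hints for $v_{t\pm1}$.
\item Every other entry is uniform, and so has mean zero.
\end{itemize}

\textbf{The loss.} Let $\gamma$ be a $C^\infty$ function with $\gamma=0$ on
$(-\infty,0]$, $\gamma=1$ on $[1,\infty)$, and $\gamma'>0$ on $(0,1)$. For
$y\in\R^m$ and $s\in\R$, put
\begin{align*}
w(y)&=\gamma(2-8\|y\|), & b(y)&=w(y/2), & \pi(y)&=\gamma(3-\|y\|)\,y,\\
\Gamma(s)&=\gamma\big(\tfrac{s+1}2\big), & \chi(s)&=\gamma(3-|s|), &
a(s)&=1+\gamma(s-5)(s^{1/3}-1).
\end{align*}
Define $u$ and $\varphi$ by $u(0)=\varphi(0)=0$, $u'(s)=2\g\!\!\!\phantom{a}$%
\hspace{-1.2em}$\,2\gamma(2s-1)-1$ and $\varphi'(s)=K_0\gamma(512s)$. The model
consists of a \emph{clock} $\tau\in\R$ and \emph{registers}
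$x_1,\dots,x_T\in\R^m$. With the conventions $x_0=v_0$, $x_{-1}=x_{T+1}=0$ and
$a_t=a(\tau-t)$, the loss is
\begin{align}
f(\tau,x;z)={}&K_1u(\tau)+\sum_{t=1}^T\Big[\varphi(\|x_t\|-a_t)
-K_2\,\Gamma(\tau-t)\sum_{v\in V}\xi_{t,v}\,w\big(\tfrac{x_t}{a_t}-v\big)\Big]
\notag\\
&-\sum_{t=0}^T\chi(\tau-t)\sum_{v\in V}b(x_t-v)
\Big[6\xi_{t,v}+\langle g^-_{t,v},\pi(x_{t-1})\rangle
+\langle g^+_{t,v},\pi(x_{t+1})\rangle\Big].\label{eq:f}
\end{align}
The universal constants $K_0,K_1,K_2$ are fixed in Appendix~\ref{app:geo}. The
loss is affine in $z$. Hence its mean $f_\bv$ under $P_\bv$ keeps only the terms
$v=v_t$, with $\xi=1$ and $g^\pm=v_{t\pm1}$.

In $f_\bv$, the term $u$ pushes a positive clock backward, and correct registers
push it forward. The second line makes a correct register near the clock attract
both of its neighbors to their codewords. The scales $a_t$ widen the wells of old
registers, which keeps the total gradient noise small.

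\begin{lemma}\label{lem:geo}
The loss $f$ is $C^\infty$. There are universal constants $c_0\le1\le C_0$ such
that the following hold for all $\bv$ and $z$, at every point.
\begin{enumerate}
\item[(i)] $f_\bv(0)-\inf f_\bv\le C_0T$.
\item[(ii)] Both $\|\nabla^2f\|$ and $\|\nabla^2f-\nabla^2f_\bv\|$ are at most
$C_0\sqrt k$, and $\|\nabla f-\nabla f_\bv\|\le C_0(\sqrt k+T^{1/6})$.
\item[(iii)] If $\|\nabla f_\bv(\tau,x)\|\le c_0$, then $\|x_T-v_T\|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

By (iii), every $c_0$-FOSP identifies $v_T$. The next lemma bounds how quickly
$v_T$ can be identified.

\begin{lemma}\label{lem:info}
Let $\bv$ be uniform on $V^{T+1}$, and let each node hold $D'$ independent
samples from $P_\bv$. Let $q\ge1$ be an integer, and suppose that
\[
k\ge240D'\big((q-1)S+1\big)\qquad\text{and}\qquad m\ge C\log(TqSB).
\]
Then a protocol with at most $(T-1)q$ rounds outputs $v_T$ with probability at
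most $1/10$.
\end{lemma}
\begin{proof}
We plant the layers one at a time. By induction, the first $tq$ rounds say almost
nothing about the entry $(t,v_t)$. Appendix~\ref{app:info} gives the details.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that Assumption~\ref{a:eps} holds, that $S,B\ge1$, and that
\[
n\ge C\,\frac{\Delta\mu}{\epsilon^2}
\Big(\frac{(\sigma^g+\psi^g)^2}{\epsilon^2}
+\log\frac{SB\Delta\mu}{\epsilon^2}\Big).
\]
If $R\le c\cR$, then there is a $C^\infty$ loss $l$ with the following property.
For every $(R,S,B)$-protocol there is a $Q$ satisfying
Assumptions~\ref{a:gap}--\ref{a:sim} under which the output has
$\|\nabla F(\hat\theta)\|>\epsilon$ with probability at least $1/3$.
\end{theorem}
\begin{proof}
We rescale \eqref{eq:f}. Taking $k\asymp D'$ gives the second term of
\eqref{eq:R}, and taking $k\asymp G^2/\epsilon^2$ gives the third. The other
terms come from one-dimensional mean estimation. See Appendix~\ref{app:lower}.
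\end{proof}

The message length enters only through $\log B$. In polynomially large dimension,
Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give a minimax complexity of
$\Theta(\cR)$ rounds. This holds for every message length from $\tilde\cO(n)$ up
to $\exp(cn\epsilon^2/(\Delta\mu))$, so exchanging Hessians or higher-order
tensors does not help.

The second term of \eqref{eq:R} does not involve $S$. It is a cost in latency
that additional nodes cannot remove. With i.i.d.\ data, halving it requires four
times as many samples at each node.

\subsection{Consequences for Federated Meta-Learning}

Theorem~\ref{thm:upper} applies to the regularized meta-objective of \cite{yue},
taken in expectation over nodes. One treats a node's whole dataset as a single
sample, and its meta-loss as $l$. Under the assumptions of \cite{yue}, the
meta-loss has a bounded, Lipschitz gradient. For identical tasks, both of our
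bounds carry over to the meta-objective built from the expected loss.

\begin{corollary}[Meta-Learning Objective]\label{cor:meta}
Let $\psi^g=\psi^h=0$ and $0\le\alpha\le1/(2\mu)$, and let $F$ be twice
differentiable. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold, with different
constants, for finding an $\epsilon$-FOSP of
$F_\alpha(\theta)=F(\theta-\alpha\nabla F(\theta))$.
\end{corollary}
\begin{proof}
We have $\nabla F_\alpha(\theta)=(\mathrm{Id}-\alpha\nabla^2F(\theta))\,
\nabla F(\theta-\alpha\nabla F(\theta))$. The matrix has singular values in
$[\frac12,\frac32]$, and the vector is within $\frac12\|\nabla F(\theta)\|$ of
$\nabla F(\theta)$. Hence
$\frac14\|\nabla F\|\le\|\nabla F_\alpha\|\le\frac94\|\nabla F\|$.
\end{proof}

\begin{corollary}[Empirical Objective]\label{cor:emp}
Let $I$ nodes all report in every round, where $I$ is at least a fixed polynomial
in $\Delta\mu/\epsilon^2$, $D$ and $\log(2B)$. Suppose that
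Assumption~\ref{a:eps} and the dimension bound of Theorem~\ref{thm:lower} hold
with $S=I$. If
\[
R+1\le c\,\Delta\big(\psi^h+\sigma^h/\sqrt D\big)/\epsilon^2,
\]
then every protocol fails on some instance, with probability at least $4/5$, to
find an $(\epsilon/2)$-FOSP of $\frac1I\sum_iL(\theta,\cD_i)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:emp}.
\end{proof}

This empirical objective is the problem of \cite{yue} with zero inner step and no
regularizer. In that case, no protocol improves on the exponent in their
$\cO(1/\epsilon^2)$ guarantee over smooth losses. A better exponent would have to
rely on further structure in the losses.

\section{Conclusion}

We determined the minimax number of rounds for non-convex federated learning with
small local datasets, over all protocols and up to universal constants.

Three cases remain open. The first is $D\gg(\sigma^g/\epsilon)^2$, where a node
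can estimate gradients alone and our lower bound does not apply. The second is
that of losses with a fixed Hessian Lipschitz constant; this constant grows in
our instances as $\epsilon\to0$. The third is the exact dependence on a positive
inner step $\alpha$ when tasks differ.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first suppose that vectors are sent exactly, and account for rounding at the
end.

\textbf{Error of the platform's estimate.} A local update moves the model by at
most $r$, so $\|\theta^j-\theta^{j-2^e}\|\le2^{e+1}r$. (The spare factor $2$ is
for rounding.) Given the past, the summands of \eqref{eq:g} are independent, with
mean $\nabla F(\theta^j)-\nabla F(\theta^{j-2^e})$. By
Assumptions~\ref{a:noise}--\ref{a:sim} and the law of total variance, each has
variance at most $V_e$.

Unrolling \eqref{eq:g} expresses $g^j-\nabla F(\theta^j)$ as the error of $g^0$
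plus one martingale difference for each nonzero binary digit of $j$. These
differences have distinct values of $e$. Therefore
\begin{equation}\label{eq:err}
\E\|g^j-\nabla F(\theta^j)\|^2
\le\frac{(\psi^g)^2+(\sigma^g)^2/D}{N_*}+\sum_{e\ge0}\frac{V_e}{N_e}
\le\frac{(\kappa\epsilon)^2}{2}.
\end{equation}

\textbf{Error within a segment.} Let $P$ be the task of the node that performs
the local update. The error $h_s-\nabla F(y_s)$ is the sum of three parts:
\begin{itemize}
\item the platform's error $g^j-\nabla F(\theta^j)$;
\item the change of $\nabla L_P-\nabla F$ between $\theta^j$ and $y_s$, of norm
at most $\psi^hr$;
\item a martingale with fewer than $p$ increments, each of variance at most
$(\sigma^hr/p)^2/p$.
\end{itemize}
The last part is a martingale because, given $P$, the batch $\mathcal B_{s+1}$ is
independent of $y_1,\dots,y_{s+1}$ and of the earlier batches. Since
$p\ge\sqrt D/2$,
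\[
\E\|h_s-\nabla F(y_s)\|\le\kappa\epsilon+\psi^hr+\sigma^hr/p\le3\kappa\epsilon .
\]
On the ball of radius $r/p$ around $y_s$ we thus have $\|m_s-\nabla F\|\le e_s$,
where
\[
e_s=\|h_s-\nabla F(y_s)\|+(\sigma^h+\psi^h)r/p,
\qquad \E\,e_s\le5\kappa\epsilon .
\]

\textbf{Descent.} Call a segment \emph{full} if it takes all $K$ steps. The field
$m_s$ is the gradient of a $\mu$-smooth function, and the step length
$\eta=r/(pK)$ is at most $\epsilon/(2\mu)$. Each step therefore decreases that
function by at least $\eta\epsilon/2-\mu\eta^2/2\ge\eta\epsilon/4$. Hence
\[
F(y_{s+1})-F(y_s)\le\frac rp\Big(e_s-\frac\epsilon4\mathbf 1\{\text{full}\}\Big).
\]
Sum this over all $Jp$ segments and use $\Delta\le\kappa\epsilon Jr$. It follows
that the picked segment is full with probability at most $24\kappa$. If it is not
full, its endpoint satisfies $\|\nabla F\|\le\epsilon/2+e_s$. By Markov's
inequality, $e_s>\epsilon/2$ with probability at most $10\kappa$.

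\textbf{Number of rounds.} For $G,H\ge0$, splitting the sum where its two
arguments cross gives two geometric series, so
\[
\sum_{e\ge0}2^{-e/2}\min\{2^{e+1}rH,\,2G\}\le C\sqrt{rGH}.
\]
Consequently $W^2\le Cr(\psi^g\psi^h+\sigma^g\sigma^h/D)$. At most $(J-1)/2^e$
indices $j\in[1,J-1]$ use level $e$, and $(J-1)r\le\Delta/(\kappa\epsilon)$. The
number of gradient messages is therefore at most
\[
M=N_*+J+\frac{4(J-1)W^2}{(\kappa\epsilon)^2}
\le N_*+J+\frac{C\Delta}{\epsilon^3}
\Big(\psi^g\psi^h+\frac{\sigma^g\sigma^h}{D}\Big).
\]
The algorithm uses at most $2J+M/S\le C\cR$ rounds.

\textbf{Rounding.} Let $\beta=\sqrt{2\mu\Delta}+2\mu Jr$, which bounds
$\|\nabla F\|$ on the ball of radius $2Jr$ around $0$. Round every transmitted
vector to accuracy
\[
\min\{r,\ \kappa\epsilon/(4J),\ \kappa\epsilon/\mu,\ \kappa\epsilon r/\beta\}.
\]
Consecutive models are now within distance $2r$. Each $g^j$ gains an error of at
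most $\kappa\epsilon/4$, so by \eqref{eq:err} its expected error is still at most
$\kappa\epsilon$. Rounding a model raises $F$ by at most $\kappa\epsilon r$, and
rounding the output changes its gradient by at most $\kappa\epsilon$. The two
failure probabilities become at most $28\kappa$ and $11\kappa$, whose sum is
below $1/4$. All transmitted vectors have norm at most
$2Jr+2(\beta+\sigma^g+\psi^g)$, so $\tilde\cO(n)$ bits suffice. \qed

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

Set
\[
K_0=1+2\sup\|\nabla\pi\|,\qquad K_1=2+72\sup|\chi'|,\qquad
K_2=2K_1\big/\min_{|s|\le1/2}\Gamma'(s).
\]
We use the following facts, all immediate from the definitions.
\begin{itemize}
\item $w=1$ for $\|y\|\le1/8$ and $w=0$ for $\|y\|\ge1/4$. For $b$ the radii are
$1/4$ and $1/2$. Both functions are radially nonincreasing. So in each sum over
$v$ in \eqref{eq:f}, at most one term has a nonzero value or derivative.
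\item $\pi(y)=y$ for $\|y\|\le2$, and $\|\pi\|\le3$ everywhere.
\item $\chi=1$ on $[-2,2]$ and $\chi=0$ outside $(-3,3)$. Also $\Gamma'=0$
outside $(-1,1)$.
\item $a=1$ on $(-\infty,5]$, $a$ is nondecreasing, and $a(s)=s^{1/3}$ for
$s\ge6$.
\end{itemize}
Each function of a norm or absolute value above is constant near the point where
that norm vanishes. Thus $f$ is $C^\infty$. The last fact gives, uniformly in
$\tau$,
\begin{equation}\label{eq:sums}
\sum_{t=1}^T\big((a_t')^2+|a_t''|\big)\le C,\qquad
\sum_{1\le t\le T,\ t<\tau+1}a_t^{-2}\le CT^{1/3}.
\end{equation}

\textbf{Part (i).} In $f_\bv$, the bracket on the second line of \eqref{eq:f}
lies in $[0,12]$, and $\chi(\tau-t)\ne0$ for at most six values of $t$. Also
$u\ge-1$ and $\varphi\ge0$. Hence $f_\bv\ge-K_1-K_2T-72$, while $f_\bv(0)\le0$.

\textbf{Part (ii).} The second line of \eqref{eq:f} has at most six active terms.
Their first and second derivatives are $\cO(\sqrt k)$.

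Consider the $t$-th bracket on the first line. Derivatives of $\varphi$ vanish
unless $\|x_t\|\ge a_t\ge1$, and derivatives of $w$ vanish unless
$\|x_t\|\le2a_t$. By the chain rule, its second derivative in a direction
$(\dot\tau,\dot x)$ is at most
\[
C\Big(\|\dot x_t\|^2+\big((a_t')^2+|a_t''|+\mathbf 1\{|\tau-t|<1\}\big)\dot\tau^2\Big)
\]
in absolute value. Summing over $t$ and using \eqref{eq:sums} gives
$\|\nabla^2f\|\le C\sqrt k$. The same bound holds for the mean $f_\bv$.

On the first line, only the terms containing $w$ depend on $z$. The $t$-th such
term vanishes unless $t<\tau+1$. Its gradient in $x_t$ is $\cO(1/a_t)$, and its
derivative in $\tau$ is $\cO(a_t'/a_t+\mathbf 1\{|\tau-t|<1\})$. By
\eqref{eq:sums} and the Cauchy--Schwarz inequality, these terms together have
gradient $\cO(T^{1/6})$. This proves (ii).

\textbf{Part (iii).} Suppose that $\|\nabla f_\bv(\tau,x)\|\le c_0$, where
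$c_0\le1/500$. Call $t\in\{0,\dots,T\}$ \emph{close} if $\|x_t-v_t\|\le1/4$, and
\emph{exact} if $\|x_t-v_t\|\le1/8$. The index $0$ is always exact.

\emph{Claim 1. If $t'$ is close and $|\tau-t'|\le2$, then each $t=t'\pm1$ in
$\{1,\dots,T\}$ is exact.}

Write $y=x_t$ and $v=v_t$. Here $a_t=1$, and
\[
\nabla_{x_t}f_\bv=\varphi'(\|y\|-1)\frac{y}{\|y\|}+\omega\,(y-v)
-\nu\,\nabla\pi(y)^{\top}v
\]
for some $\omega\ge0$ and $\nu\in[1,2]$. The middle term collects the derivatives
of $w$ and $b$; its sign uses that the bracket multiplying $b$ is nonnegative.
The last term comes from the two neighbors of $t$, one of which is $t'$.

If $\|y\|\ge1+1/512$, the inner product of this gradient with $y/\|y\|$ is at
least $K_0-2\sup\|\nabla\pi\|=1$, a contradiction. So $\|y\|<1+1/512$, and
$\nabla\pi(y)$ is the identity. Now take the inner product with $y-v$. The first
term contributes a nonnegative amount, since it vanishes unless $\|y\|>1$. So
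does the second. The third contributes $\nu(1-\langle v,y\rangle)$. If
$\|y-v\|>1/8$, then
\[
1-\langle v,y\rangle=\tfrac12\big(\|y-v\|^2+1-\|y\|^2\big)>\tfrac1{200}.
\]
As $\|y-v\|<2.01$, the gradient would have norm above $1/500$. This proves
Claim~1.

\emph{Claim 2. If $c_0$ is small enough, then $|Z|<K_1$, where}
\[
Z=K_1u'(\tau)-K_2\sum_{t=1}^T\Gamma'(\tau-t)\,w(x_t-v_t).
\]

The difference $\partial_\tau f_\bv-Z$ has two sources. Differentiating $\chi$
contributes at most $72\sup|\chi'|=K_1-2$ in absolute value. Differentiating
$a_t$ contributes only when $\tau-t>5$. For such $t$, the register $x_t$ occurs
only in
\[
U_t=\varphi(\|x_t\|-a_t)-K_2\,w(y-v_t),\qquad y=x_t/a_t .
\]
Let $A_1\ge0$ and $A_2$ be the radial derivatives in $x_t$ of these two summands.
Then $\partial_\tau U_t=-a_t'(A_1+\|y\|A_2)$. If $A_2\ne0$, then $\|y\|\le2$. If
$A_1\ne0$, then $\|y\|>1$, and hence $A_2\ge0$. In all cases,
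\[
|\partial_\tau U_t|\le2a_t'\,|A_1+A_2|\le2a_t'\,\|\nabla_{x_t}f_\bv\| .
\]
By \eqref{eq:sums} and the Cauchy--Schwarz inequality, the sum over $t$ is at
most $Cc_0$. So $|Z|\le c_0+Cc_0+K_1-2$, which proves Claim~2.

If $\tau\le1/2$, then $u'(\tau)=-1$ and $Z\le-K_1$. Claim~2 therefore gives
$\tau>1/2$. Next, there is a close index $t$ with $|\tau-t|<1$. For $\tau<1$ take
$t=0$. For $\tau\ge1$ we have $u'(\tau)=1$, so the sum in $Z$ must have a nonzero
term.

Suppose that $t<T$. By Claim~1, $t+1$ is exact, and so is $t-1$ if $t\ge1$. Since
$|\tau-(t+1)|<2$, Claim~1 applied to $t+1$ shows that $t$ is exact too. An
integer $t^*$ nearest to $\tau$ lies in $\{t-1,t,t+1\}\cap\{1,\dots,T\}$, and is
therefore exact. Then $Z\le K_1-K_2\Gamma'(\tau-t^*)\le-K_1$, which contradicts
Claim~2. Hence $t=T$, as required. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

By averaging over its randomness, we may take the protocol to be deterministic.
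It can then address only finitely many nodes. Extend it to $Tq$ rounds by adding
empty rounds. Put
\[
N=TqS,\qquad J=(q-1)S+1,\qquad \eta=e^{-m/40},\qquad \delta=Ne^{-m/80}.
\]
At most $N$ messages are sent. The condition on $m$ ensures that
\begin{equation}\label{eq:small}
\delta\le\frac1{200T},\qquad 2(NB+m)\le e^{m/20},\qquad |V|\ge20 .
\end{equation}

\textbf{Hybrid distributions.} For $0\le t\le T+1$, let $\PP_t$ be the joint law
of $\bv$ and all the data when layers $0,\dots,t-1$ are planted and the other
layers are entirely uniform. The true law is $\PP_{T+1}$. Under $\PP_t$, the data
depend on $\bv$ only through $v_1,\dots,v_t$.

Let $X_t^i=(X^i_{t,v})_{v\in V}$ collect layer $t$ of all $D'$ samples of node
$i$. Let $O_t$ consist of $\bv$ and all other layers of all nodes. The variable
$O_t$ has the same law under $\PP_t$ and $\PP_{t+1}$. Given $O_t$, the $X_t^i$
are independent and uniform under $\PP_t$, and
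\[
\frac{d\PP_{t+1}}{d\PP_t}=\prod_i\Lambda_t(X^i_{t,v_t}).
\]
Here $\Lambda_t$ is the density of $D'$ planted entries with respect to the
uniform law. A hint has density at most $2^{m/k}$, so
\begin{equation}\label{eq:Lam}
0\le\Lambda_t\le2^{D'(1+2m/k)}\le e^{3D'm/k}\le e^{m/(80J)} .
\end{equation}

\textbf{Heavy entries.} Let $A$ be a nonempty set of values of $X_t^i$. Call $v$
\emph{heavy} for $A$ if, under the uniform law on $A$, coordinate $v$ has total
variation distance more than $\eta$ from uniform. Suppose that $A$ has density at
least $e^{-h}$. By subadditivity of entropy, the relative entropies of the
coordinates sum to at most $h$. By Pinsker's inequality, at most $h/\eta^2$
coordinates are heavy.

For $t\le T$, let $\Pi_t$ be the transcript of the first $tq$ rounds. Given
$O_t$, the values of $(X_t^i)_i$ that produce $\Pi_t$ form a product set
$\prod_iA_t^i$. This holds because each message constrains only its sender's
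data. Define
\[
E_t=\{v_t\text{ is not heavy for any }A_t^i\},\qquad p_t=\PP_t(E_t^c).
\]
The event $E_t$ is determined by $(O_t,\Pi_t)$.

The likelihood ratio of $(O_t,\Pi_t)$ under $\PP_{t+1}$ against $\PP_t$ is
$\prod_i\bar\Lambda_t^i$, where $\bar\Lambda_t^i$ is the average of
$\Lambda_t(X^i_{t,v_t})$ over $A_t^i$. This factor equals $1$ for a node that has
not spoken. On $E_t$, \eqref{eq:Lam} gives
$|\bar\Lambda_t^i-1|\le e^{m/80}\eta=\delta/N$. Hence
\begin{equation}\label{eq:sub}
\text{on $E_t$, every subproduct of $\textstyle\prod_i\bar\Lambda_t^i$ lies in
$[1-\delta,\,2]$.}
\end{equation}
In particular, for every event $Y$ determined by $(O_t,\Pi_t)$,
\begin{equation}\label{eq:transfer}
\PP_{t+1}(Y)\ge\PP_t(Y)-p_t-\delta,
\qquad\text{and}\qquad
\PP_{t+1}(E_t^c)\le p_t+\delta .
\end{equation}

\textbf{The induction.} Clearly $p_0=0$. We show that $p_t\le p_{t-1}+3\delta$
for $1\le t\le T$.

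Given $O_t$, there are at most $2^{NB}$ transcripts. So with $\PP_t$-probability
at least $1-\delta$, the set $\prod_iA_t^i$ has density at least $\delta2^{-NB}$.
In that case each $A_t^i$ has at most $M=(NB+m)/\eta^2$ heavy coordinates.

Consider a message slot, that is, a round $j\le tq$ and a position within that
round. Let $i$ be its sender. Take the set of values of $X_t^i$ that are
consistent with all messages of $i$ up to this one, given the other layers of $i$
and the preceding rounds. Let $\mathcal L$ be the set of its heavy coordinates.
If there are more than $M$ of them, or if the slot is unused, let $\mathcal L$ be
empty. For the last message of $i$ in the first $tq$ rounds, the consistent set
is $A_t^i$. Therefore
\begin{equation}\label{eq:split}
p_t\le\PP_t(E_{t-1}^c)+\delta
+\sum_{\text{slots}}\PP_t\big(E_{t-1}\cap\{v_t\in\mathcal L\}\big).
\end{equation}

Fix a slot. Its list $\mathcal L$ is determined by the data of its sender and by
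the transcript of the first $j-1$ rounds. We compare $\PP_t$ with $\PP_{t-1}$,
which differ only in layer $t-1$. First reveal $O_{t-1}$ and $\Pi_{t-1}$. Then
continue the protocol, revealing $X_{t-1}^{i'}$ for each sender $i'$ in rounds
$(t-1)q+1,\dots,j-1$, and finally for the sender of the slot. This reveals layer
$t-1$ of at most $J$ nodes, and the next node to be revealed is always determined
by what is already known.

The revealed information determines $E_{t-1}$, $v_t$ and $\mathcal L$. The values
of layer $t-1$ that are consistent with it again form a product set. Its factors
are single points for the revealed nodes, and the sets $A_{t-1}^{i'}$ for the
others. By \eqref{eq:Lam} and \eqref{eq:sub}, on $E_{t-1}$ the likelihood ratio
of this information under $\PP_t$ against $\PP_{t-1}$ is at most $2e^{m/80}$.

Under $\PP_{t-1}$, the vertex $v_t$ is uniform and independent of all the data,
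and hence of $\mathcal L$. By \eqref{eq:small},
\[
\PP_t\big(E_{t-1}\cap\{v_t\in\mathcal L\}\big)
\le\frac{2e^{m/80}M}{|V|}\le2(NB+m)e^{-m/16}\le\frac\delta N .
\]
There are at most $N$ slots. Substituting this bound and \eqref{eq:transfer} into
\eqref{eq:split} gives $p_t\le p_{t-1}+3\delta$. Hence $p_t\le3T\delta$ for all
$t\le T$.

\textbf{The output.} Let $Y$ be the event that the output differs from $v_T$. It
is determined by $\bv$ and $\Pi_{T-1}$. Under $\PP_{T-1}$, the data are
independent of $v_T$, so $\PP_{T-1}(Y)\ge1-1/|V|$. Applying \eqref{eq:transfer}
with $t=T-1$ and $t=T$ gives
\[
\PP_{T+1}(Y)\ge1-\frac1{|V|}-2(3T+1)\delta\ge\frac9{10}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The quantity $\cR$ is the sum of $1$ and, for each triple $(G,H,D')$ in
Assumption~\ref{a:eps}, the three terms
\[
\cR_1=\frac{\Delta H}{\sqrt{D'}\,\epsilon^2},\qquad
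\cR_2=\frac{\Delta GH}{SD'\epsilon^3},\qquad
\cR_3=\frac{G^2}{SD'\epsilon^2}.
\]
It suffices to prove a lower bound of the order of each of these seven terms.

Each instance below is given by a single distribution $P$ whose gradient noise is
bounded by $G$ and is $H$-Lipschitz. For the triple $(\sigma^g,\sigma^h,D)$, every
node has task $P$. For the triple $(\psi^g,\psi^h,1)$, each task is the point mass
at an independent $z\sim P$. In both cases Assumptions~\ref{a:noise}
and~\ref{a:sim} hold, and a node's dataset amounts to $D'$ independent samples
from $P$. Instances of dimension below $n$ are padded with unused coordinates.

\textbf{The terms $1$ and $\cR_3$.} Let $l(\theta,z)=\mu\theta^2/2-z\theta$ on
$\R$, with $\E z=\pm2\epsilon$. The gap is $2\epsilon^2/\mu\le\Delta$, and the
two objectives have disjoint sets of $\epsilon$-FOSPs. Taking $z$ deterministic
shows that a protocol with no rounds fails for one of the signs with probability
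at least $1/2$.

For $G>0$, take $z\in\{\pm G/2\}$. The relative entropy between the two laws of a
sample is $\cO(\epsilon^2/G^2)$. Listing the nodes in order of first contact, the
output depends on at most $RSD'$ independent samples. If $R\le c\cR_3$, Pinsker's
inequality bounds the total variation distance between the two output laws by
$1/3$. One of the signs then has failure probability at least $1/3$.

\textbf{Rescaling.} From now on let $G,H>0$, and put $C_1=C_0/c_0$. For an integer
$k\ge1$ with $\sqrt k\le G/(2C_1\epsilon)$, set
\[
\rho=\frac{C_1\sqrt k\,\epsilon}{H},\qquad
T=\Big\lfloor\frac{\Delta H}{C_1^2\sqrt k\,\epsilon^2}\Big\rfloor,\qquad
l(\theta,z)=\frac{\epsilon\rho}{c_0}\,f(\theta/\rho;z).
\]
Suppose that $T\ge2$, and let $P=P_\bv$. Lemma~\ref{lem:geo} gives the following.
\begin{itemize}
\item The gap is at most $C_1\epsilon\rho T\le\Delta$.
\item The Hessian of $l$, and its deviation from the mean, have norm at most
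$C_1\sqrt k\,\epsilon/\rho=H\le\mu$.
\item The gradient noise is at most $C_1\epsilon(\sqrt k+T^{1/6})\le G$. This uses
$T\le\Delta H/\epsilon^2\le c(G/\epsilon)^6$, from Assumption~\ref{a:eps}.
\item Every $\epsilon$-FOSP of $F$ determines $v_T$.
\end{itemize}

Let $q\ge1$ satisfy $k\ge240D'((q-1)S+1)$, and let $m$ be the least multiple of
$k$ allowed by Lemma~\ref{lem:info}. Since $q\le k\le G^2/\epsilon^2$ and
$T\le\Delta\mu/\epsilon^2$, the dimension $1+Tm$ is at most $n$. By
Lemma~\ref{lem:info}, a protocol with at most $(T-1)q$ rounds fails with
probability at least $9/10$ for uniform $\bv$. It therefore does so for some
fixed $\bv$.

\textbf{The term $\cR_1$.} Take $k=240D'$ and $q=1$. This is allowed because
$\epsilon\sqrt{D'}\le cG$. If $T\ge2$, then $T-1\ge c\cR_1$. Otherwise
$\cR_1=\cO(1)$, which is already covered.

\textbf{The term $\cR_2$.} Take
\[
k=\Big\lfloor\frac{G^2}{4C_1^2\epsilon^2}\Big\rfloor\ge480D',\qquad
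q=\Big\lceil\frac{k}{480D'S}\Big\rceil .
\]
Then $(q-1)S+1\le k/(480D')+1\le k/(240D')$, as required. If $T\ge2$, then
\[
(T-1)q\ge c\,\frac{\Delta H}{\sqrt k\,\epsilon^2}\cdot\frac{k}{SD'}
=\Omega(\cR_2).
\]
Otherwise $\Delta H\le C_1G\epsilon$, so $\cR_2\le C_1\cR_3$, which is already
covered. \qed

\section{Proof of Corollary~\ref{cor:emp}}\label{app:emp}

Use the instance of Appendix~\ref{app:lower} for the larger of the two terms
$\cR_1$, with $S=I$. For small $c$, the hypothesis on $R$ gives $T\ge R+2$. So
for some $\bv$, the output satisfies $\|\nabla F(\hat\theta)\|>\epsilon$ with
probability at least $9/10$.

The loss $f$ is affine in the table. The empirical objective is therefore the
rescaled function \eqref{eq:f}, evaluated at the average of $ID'$ independent
tables. Suppose that every averaged entry is within distance $\delta$ of its
mean. The calculation for Lemma~\ref{lem:geo}(ii) then bounds the gradient error
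before rescaling by $C\delta T^{1/6}$, at all points. For $\delta=cT^{-1/6}$, the
error after rescaling is at most $\epsilon/2$.

A table has at most $(T+1)2^m(2m+1)$ coordinates, each bounded by $k$. By
Hoeffding's inequality and a union bound, all averaged entries are this accurate
with probability at least $9/10$ once
\[
I\ge Ck^2mT^{1/3}(m+\log T).
\]
Since $k\le240D$ and $m\le k+C\log(TIB)$, this holds whenever $I$ exceeds a fixed
polynomial in $D$, $T$ and $\log(2B)$. With probability at least $4/5$ both events
occur, and the empirical gradient at $\hat\theta$ then has norm greater than
$\epsilon/2$. \qed

\end{document}
```

Typesetting correction: in Section 4.2, the sentence defining $u$ and $\varphi$ contains stray markup. It should read: "Define $u$ and $\varphi$ by $u(0)=\varphi(0)=0$, $u'(s)=2\gamma(2s-1)-1$ and $\varphi'(s)=K_0\gamma(512s)$."
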